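# Least Squares for Scalable ARMA Models without Localization, Separation or Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error bound for rank-constrained least squares in the scalable ARMA (SARMA) model presumes that the estimated decay rates are already near the true ones. It requires the true rates to be separated from each other and from the unit circle, and it grows with a condition number of the process. This paper removes these restrictions. We give global error bounds in which persistence affects only the small core tensor, and which hold uniformly over all non-explosive models, with unit roots of any multiplicity. The presample is either zero or handled by a few extra parameters; otherwise it contributes an explicit additive term. For $N$ series, $T$ observations, and fixed ranks and orders, the in-sample prediction error over the whole parameter space is $O\{(N+\log T)/T\}$, and this rate is minimax optimal. For autoregressions of growing order $d$ and fixed rank at least two, the worst-case error of least squares has exact order $(N+d^2)/T$, which can far exceed the parameter-count rate.

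*MSC2020 subject classifications*: Primary 62M10; secondary 62H12, 62C20

## 1 Introduction

Suppose that an $N$-dimensional series, observed at times $1,\dots,T$, follows the infinite-order vector autoregression (VAR)
$$y_t=\sum_{j\ge1}A_j^*y_{t-j}+\varepsilon_t,\qquad \operatorname{var}(\varepsilon_t)=\Sigma. \tag{1.1}$$
In the SARMA model of Huang, Li and Zheng (2024), the coefficient tensor has response rank $R_1$ and predictor rank $R_2$. Along the lags it is a combination of $d=p+r+2s$ sequences: $p$ unit pulses, $r$ geometric sequences and $s$ pairs of damped sinusoids. Their unknown rates and frequencies form a vector $\omega$.

Put $d_R=R_1R_2d+(R_1+R_2)N$ and $\bar\lambda=\lambda_{\max}(\Sigma)$. Theorem 3 of that paper bounds the in-sample prediction error and the squared Frobenius error of rank-constrained least squares by multiples of
$$\frac{\kappa_2}{\kappa_1}\cdot\frac{\bar\lambda d_R}{T}\qquad\text{and}\qquad\frac{\kappa_2}{\kappa_1}\cdot\frac{\bar\lambda d_R}{\kappa_1T}, \tag{1.2}$$
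where $\kappa_1$ and $\kappa_2$ are lower and upper bounds for $2\pi$ times the spectral density of $y_t$.

That theorem has three limitations.

1. It assumes that $\widehat\omega$ falls in a small neighborhood of $\omega^*$.
2. The decay rates must stay away from zero, from one and from each other, and their coefficient matrices must have comparable sizes.
3. It needs stationarity and $T\gtrsim(\kappa_2/\kappa_1)^2d_R\log(\kappa_2/\kappa_1)$. A single factor with autoregressive root $1-\delta$ makes $\kappa_2/\kappa_1$ at least of order $\delta^{-2}$.

This paper removes all three. Theorem 1 is a global bound whose leading term is $\bar\lambda(R_1+R_2)N/T$, with no condition number and no logarithm. Only the core dimension $R_1R_2d$ is multiplied by a measure of persistence. This measure is at most the logarithm of the condition number, and it is also bounded uniformly over non-explosive models. Theorem 2 lets the decay rates reach the unit circle and has no sample size requirement. Theorems 3 and 4 show that extra terms for decay rates and for persistence are both necessary.

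Related high-dimensional bounds cover low-rank VARs of finite order (Basu et al., 2019; Wang et al., 2022a), low-rank VARs of infinite order (Huang, Lu and Li, 2023), and a sparse version of SARMA (Zheng, 2025). All concern stationary processes. Wang et al. (2022b) allow diverging eigenvalues, and they view a reduced-rank VAR as a factor process plus white noise, as we do. More recent theory for scalable ARMA and VARMA estimation keeps the dimension fixed (Lin et al., 2026; Paulin and Elvira, 2026). Stamouli et al. (2024) obtain optimal rates for scalar ARMA models under stability and identifiability conditions. For unstructured VAR(1) models with unit roots, Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) combine lower bounds on the sample Gram matrix with martingale inequalities, at the price of logarithmic factors. We follow that general strategy. The new work lies in keeping logarithms off the terms involving $N$, and in handling unknown, unidentified decay rates.

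Section 2 describes the model, Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Materials.

### 1.1 Notations

The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|$ is the Euclidean norm. For a matrix power series $F(z)=\sum_{j\ge0}F_jz^j$, let $\|F\|_{\rm F}^2=\sum_j\|F_j\|_{\rm F}^2$ and $\|F\|_\infty=\sup_{|z|<1}\|F(z)\|_{\rm op}$.

For sequences indexed by $1\le t\le T$, let $\langle u,v\rangle=\sum_tu_t'v_t$, $\|u\|_T^2=\langle u,u\rangle$ and $(F*u)_t=\sum_{j=0}^{t-1}F_ju_{t-j}$. The block Toeplitz matrix of $u\mapsto F*u$ is $\mathcal T(F)$. Thus $\mathcal T(FG)=\mathcal T(F)\mathcal T(G)$ and $\|\mathcal T(F)\|_{\rm op}\le\|F\|_\infty$. A sequence is also viewed as a matrix with $T$ columns, and a series vanishing at zero as the sequence of its coefficients.

Unless stated otherwise, the positive constants $C,c$ and those implied by $\lesssim$ and $\asymp$ depend only on the sub-Gaussian parameter and, when one is assumed, on a density bound.

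## 2 The model

### 2.1 General formulation

We identify the coefficient tensor with $A(z)=\sum_{j\ge1}A_jz^j$. Let $\mathcal Q_k(\rho)$ be the set of real polynomials $\prod_{i=1}^k(1-\zeta_iz)$ with all $|\zeta_i|\le\rho$, and let
$$\mathcal H_k(q)=\{P/q:\ P\text{ a real polynomial},\ \deg P\le k,\ P(0)=0\}.$$
Fix $d\ge1$, $1\le R_1,R_2\le N$ and $\bar\rho\in[0,1]$. The parameter space $\mathcal A$ consists of all $A$ such that:

- the entries of $A$ lie in $\mathcal H_d(q)$ for a common $q\in\mathcal Q_d(\bar\rho)$;
- the columns of all the $A_j$ span a space of dimension at most $R_1$;
- the rows of all the $A_j$ span a space of dimension at most $R_2$.

Summing geometric series shows that $\mathcal A$ contains every SARMA tensor with these ranks, $p+r+2s\le d$, and decay rates of modulus at most $\bar\rho$. It also allows repeated rates, vanishing components, and overstated ranks or orders. The coefficients may be arbitrarily large. Throughout, $A^*\in\mathcal A$ has denominator $q^*$, and
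$$m=2d\min\{T,(1-\bar\rho)^{-1}\}.$$

**Assumption 1** (Sub-Gaussian error). We have $\varepsilon_t=\Sigma^{1/2}\xi_t$ with $\Sigma$ positive definite. The variables $\xi_{it}$ are independent and $\sigma^2$-sub-Gaussian, with mean zero and variance one. The presample $\{y_t:t\le0\}$ is independent of $\xi_1,\dots,\xi_T$, and the series $b_t=\sum_{j\ge t}A_j^*y_{t-j}$ converge.

This covers a causal stationary solution. It also covers a *zero start*, for which $b=0$. Model (1.1) becomes
$$y=A^**y+b+\varepsilon. \tag{2.1}$$
The space $\mathcal H_d(q^*)$ consists of the solutions of a linear recurrence, so it is invariant under left shifts. Hence the entries of $b$ lie in $\mathcal H_d(q^*)$. Also, each $b_t$ lies in the column space of $A^*$.

### 2.2 Dynamic factor decomposition

Let $\Phi=\Sigma^{-1/2}(I-A^*)$. Given the presample, $(y_1',\dots,y_T')'$ has covariance matrix $\{\mathcal T(\Phi)'\mathcal T(\Phi)\}^{-1}$. Denote its extreme eigenvalues by $\underline\kappa\le\overline\kappa$, and let $\kappa=\overline\kappa/\underline\kappa$. In the stationary case $\kappa_1\le\underline\kappa\le\overline\kappa\le\kappa_2$. In general
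$$\underline\kappa\ge\lambda_{\min}(\Sigma)\Big(1+\sum_j\|A_j^*\|_{\rm op}\Big)^{-2},$$
so unit roots do not by themselves make $\underline\kappa$ small. The model is *non-explosive* if $\det\{I-A^*(z)\}\ne0$ for $|z|<1$.

Choose $U\in\mathbb R^{N\times R_2}$ with orthonormal columns and $A^*=A^*UU'$. Let $f_t=U'y_t$ be the predictor factor, and let $\Pi$ project orthogonally onto the complement of the column space of $\Sigma^{1/2}U$.

**Lemma 1.**

(i) We have $I=\Sigma^{1/2}\Pi\Phi+MU'$, where $q^*M$ is a matrix polynomial of degree at most $d$.

(ii) Up to a function of the presample, $f=F*\xi$ with $F=U'\Phi^{-1}$. Here $F\Pi=0$, and the eigenvalues of $\mathcal T(F)\mathcal T(F)'$ lie in $[\underline\kappa,\overline\kappa]$.

(iii) If the model is non-explosive, then $F=P/a$, where the matrix polynomial $P$ and the scalar polynomial $a$ have degree at most $dR_2$, and $a$ has no zero in $|z|<1$.

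Thus, apart from an initial transient, $y$ is the white noise $\Sigma^{1/2}\Pi\xi$ plus a filtered version of the $R_2$-dimensional series $f$.

## 3 High-dimensional estimation

### 3.1 Rank-constrained estimator

Let $\mathbb L(A,\nu)=\|y-A*y-\nu\|_T^2$. The estimator of Huang, Li and Zheng (2024) minimizes $\mathbb L(A,0)$. We allow any $\widehat A\in\mathcal A$ with
$$\mathbb L(\widehat A,0)\le\mathbb L(A^*,0)+\bar\lambda N.$$
This includes a minimizer over any subset of $\mathcal A$ containing $A^*$. The tolerance covers cases where the infimum is not attained.

For a persistent process $b$ can be large, and it is then better to fit it. Let $\mathcal A^+$ be the set of pairs $(A,\nu)$ such that $A\in\mathcal A$, the entries of $A$ and $\nu$ lie in a common $\mathcal H_d(q)$ with $q\in\mathcal Q_d(\bar\rho)$, and the columns of all $A_j$ and $\nu_j$ lie in a common $R_1$-dimensional space. This adds $R_1d$ parameters, and $(A^*,b)\in\mathcal A^+$. Let $(\check A,\check\nu)\in\mathcal A^+$ satisfy
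$$\mathbb L(\check A,\check\nu)\le\mathbb L(A^*,b)+\bar\lambda N.$$
The prediction errors of the two estimators are $\|\widehat u\|_T^2/T$ and $\|\check u\|_T^2/T$, where
$$\widehat u=(\widehat A-A^*)*y,\qquad\check u=(\check A-A^*)*y+\check\nu-b.$$

### 3.2 Nonasymptotic error bounds

Given a confidence parameter $x>0$, let the *persistence index* $\ell$ be any of the following numbers whose condition holds:

- (a) $\ell=\log(2\kappa)$, with no condition;
- (b) $\ell=dR_2\log(2dR_2+x)$, if the model is non-explosive;
- (c) $\ell=dR_2$, if the model is non-explosive and the $\xi_{it}$ have uniformly bounded densities.

Define
$$D=(R_1+R_2)N+R_1R_2d\,\ell+R_1x,\qquad K=dN+dR_2\ell+x.$$

**Theorem 1** (Global error bounds). *Let Assumption 1 hold, $x\ge d\log m$ and $T\ge CmK$. With probability at least $1-e^{-x}$,*
$$\frac{\|\check u\|_T^2}{T}+\underline\kappa\|\check A-A^*\|_{\rm F}^2\lesssim\frac{\bar\lambda D}{T},\qquad
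\frac{\|\widehat u\|_T^2}{T}+\underline\kappa\|\widehat A-A^*\|_{\rm F}^2\lesssim\frac{\bar\lambda D+\|b\|_T^2}{T}.$$

In cases (b) and (c), neither $D$ nor the sample size condition depends on $A^*$ or $\Sigma$. For example, take Gaussian errors and $x=N\ge R_2^2d^2+d\log m$. Then $D\asymp d_R$ for every non-explosive model, and the factor $\kappa_2/\kappa_1$ in (1.2) disappears.

The sample size condition keeps $1-\bar\rho$ above a multiple of $N/T$. For prediction, even this can be dropped.

**Theorem 2** (Unrestricted decay rates). *Let Assumption 1 hold and $x\ge d\log m$. For every $\bar\rho\in[0,1]$ and all $N$ and $T$, with probability at least $1-e^{-x}$,*
$$\frac{\|\check u\|_T^2}{T}\lesssim\frac{\bar\lambda d^2R_1K}{T},\qquad\frac{\|\widehat u\|_T^2}{T}\lesssim\frac{\bar\lambda d^2R_1K+\|b\|_T^2}{T}.$$

For fixed ranks and orders, case (b) gives the rate $\bar\lambda(N+\log T)/T$, uniformly over all non-explosive models and all decay rates in the closed unit disc.

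In the stationary setting of (1.2), the term $\|b\|_T^2$ can be removed, so the unmodified estimator gains as well.

**Corollary 1** (Stationary case). *Let $y_t$ be a causal stationary solution of (1.1) satisfying Assumption 1, with $\bar\rho<1$ and $\|A_j^*\|_{\rm op}\le C_*\bar\rho^j$. Allow constants to depend on $d,\bar\rho,C_*$. If $T\ge C(\kappa_2/\kappa_1)^2N$, then with probability at least $1-2e^{-N}$,*
$$\frac{\|\widehat u\|_T^2}{T}+\kappa_1\|\widehat A-A^*\|_{\rm F}^2\lesssim\Big\{1+\frac{R_1\wedge R_2}{N}\log\frac{2\kappa_2}{\kappa_1}\Big\}\frac{\bar\lambda d_R}{T}.$$

**Remark 1.** The decay condition in Corollary 1 follows from Assumption 3 of Huang, Li and Zheng (2024), by their Lemma S.1, and their constants also depend on $d,\bar\rho,C_*$. The corollary therefore improves both bounds in (1.2) for the same estimator, without the localization and separation assumptions. It also removes the ranks from the sample size condition, and replaces a failure probability of order at least $\sqrt{N/\{(R_1+R_2)T\}}$ by $2e^{-N}$.

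## 4 Two lower bounds

In this section the errors are $N(0,I)$ and the process has a zero start.

### 4.1 Minimax rate

**Theorem 3** (Minimax lower bound). *Let $d\ge2$, $R_1\vee R_2\le N/2$, $R_1\le dR_2$, $R_2\le dR_1$ and $T\ge Cmd(N+\log m)$. For every estimator there is a non-explosive $A^*\in\mathcal A$, with $1/4\le\underline\kappa\le\overline\kappa\le4$, at which the squared Frobenius error is at least*
$$c\,\frac{d_R+\log\{1/(1-\bar\rho)\}}{T}$$
*with probability at least $1/5$. The same statement holds for the prediction error.*

**Corollary 2.** *Fix $R_1,R_2$ and $d\ge2$, and allow constants to depend on them. For $N\ge2$, $T\ge CN$ and any $\bar\rho\in[0,1]$, the minimax rate in probability for the prediction error over the non-explosive members of $\mathcal A$ is*
$$\frac{N+\log\min\{T,(1-\bar\rho)^{-1}\}}{T},$$
*and $\widehat A$ attains it.*

So the rate $d_R/T$ cannot hold over all decay rates, even for well-conditioned processes. For earlier work on the effect of unidentified ARMA roots on likelihood ratios, see Veres (1987).

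### 4.2 Overfitting under multiple unit roots

The factor $\ell$ cannot be deleted either. Take $\bar\rho=0$, so that $\mathcal A$ consists of low-rank VAR($d$) models, and let $\widehat A$ be an exact minimizer over $\mathcal A$.

**Theorem 4** (Worst case of least squares). *Let $R_1=R_2=R\ge2$.*

*(i) If $N=R$ and $T\ge CR^2d^2$, there is a non-explosive model for which $\|\widehat u\|_T^2\ge cR^2d^2$ with probability at least $0.9$. For $R=2$ one can take $I-A^*(z)=(1-z)^dI$.*

*(ii) Allow constants to depend on $R$. If $N\ge R$ and $T\ge C(d^2N+d^3)$, then*
$$\sup_{A^*\in\mathcal A\ \text{non-explosive}}\operatorname{median}\Big(\frac{\|\widehat u\|_T^2}{T}\Big)\asymp\frac{N+d^2}{T}.$$

**Remark 2.** In part (i), ordinary least squares fits $R^2d$ parameters but behaves as if it fitted at least a multiple of $R^2d^2$. Least squares is known to be inconsistent when an explosive root has two independent eigenvectors (Nielsen, 2008; Phillips and Magdalinos, 2013). The proof shows that a unit root of high multiplicity can imitate such an explosive root over a finite sample.

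## 5 Conclusion and discussion

Rank-constrained least squares for SARMA models needs no localization of its decay rates, no separation between them, and no stability margin. For fixed ranks and orders it attains the minimax prediction rate over the whole non-explosive parameter space.

Some questions are not settled here. For $N=R_1=R_2=R$ growing, the uniform upper bound $R^3d^2$ and the lower bound $R^2d^2$ differ by a factor $R$. The powers of $d$ in Theorem 2 are not claimed to be optimal. As in (1.2), prediction is in-sample, and we do not show that a particular algorithm reaches the required loss. The sparse estimator is not treated.

## Supplementary Materials

Except in the proof of Corollary 1, we condition on the presample, so that $b$ is nonrandom.

## S1 Proofs for Section 2

**Proof of Lemma 1.** We have $U'(I-A^*)=(I-U'A^*U)U'$ and $I-\Pi=\Sigma^{1/2}U(U'\Sigma U)^{-1}U'\Sigma^{1/2}$. Therefore
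$$I-\Sigma^{1/2}\Pi\Phi=A^*+\Sigma^{1/2}(I-\Pi)\Phi=\{A^*U+\Sigma U(U'\Sigma U)^{-1}(I-U'A^*U)\}U',$$
which is (i).

By (2.1), $\Phi*y=\xi+\Sigma^{-1/2}b$, which gives the representation of $f$. Moreover $F=(I-U'A^*U)^{-1}U'\Sigma^{1/2}$, so $F\Pi=0$. The matrix $\mathcal T(F)\mathcal T(F)'$ is a compression of the covariance matrix of $y$. This proves (ii).

For (iii), apply Cramer's rule with $a=\det\{q^*(I-U'A^*U)\}=(q^*)^{R_2}\det(I-A^*)$. ∎

## S2 Proofs for Section 3

### S2.1 Useful inequalities

We use the following published results. Here $\xi$ stacks the $\xi_{it}$, and $H,G,\mu$ are nonrandom.

**(P1)** $\mathbb P(|\|H\xi\|-\|H\|_{\rm F}|>t)\le2\exp(-ct^2/\|H\|_{\rm op}^2)$ (Rudelson and Vershynin, 2013, Theorem 2.1).

**(P2)** If $\sigma_j(H)\ge\sigma_j(G)$ for all $j$, then
$$\mathbb P(\|H\xi+\mu\|<\|G\|_{\rm F}/2)\le2\exp(-c\|G\|_{\rm F}^2/\|G\|_{\rm op}^2).$$
For $G=H$ this is Corollary 2.4 of the same paper. In general, first multiply $H\xi+\mu$ by a contraction that reduces the singular values of $H$ to those of $G$.

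**(P3)** With bounded densities, every $J$-dimensional orthogonal projection of $\xi$ has density at most $C^J$ (Rudelson and Vershynin, 2015, Theorem 1.1). Hence $\mathbb P(\|H\xi+\mu\|<t)\le\{Ct/\sigma_J(H)\}^J$.

**(P4)** Let $Z$ have predictable columns $Z_t$. Fix a unit vector $v$ and a matrix $\Lambda\succ0$, and put $W=\Lambda+ZZ'$. With probability at least $1-e^{-s}$,
$$\Big\|W^{-1/2}\sum_tZ_t\xi_t'v\Big\|^2\le\sigma^2\{\log\det(\Lambda^{-1}W)+2s\}$$
(Abbasi-Yadkori et al., 2011, Theorem 1).

**(P5)** For a predictable sequence $u$, we have $\mathbb P(|\langle\xi,u\rangle|>\sigma r\sqrt{2t},\ \|u\|_T\le r)\le2e^{-t}$. This is the usual exponential supermartingale bound; see Simchowitz et al. (2018, Lemma 4.2).

We also need two properties of rational filters. The first is an inequality of Bernstein–Walsh type. Write $m_\rho=2d/(1-\rho)$.

**Lemma S1.** *Let $\rho<1$ and $q\in\mathcal Q_{3d}(\rho)$, and let $v$ be a row vector with entries in $\mathcal H_{3d}(q)$. Then $\|v\|_\infty^2\le Cm_\rho\|v\|_{\rm F}^2$. If $T\ge Cm_\rho$, then also $T\|v\|_{\rm F}^2/2\le\|\mathcal T(v)\|_{\rm F}^2\le T\|v\|_{\rm F}^2$.*

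**Lemma S2.** *For $0<\eta\le1/4$ there is a set $\mathcal N(\eta)\subset\mathcal Q_{3d}(\bar\rho)$ with $\log|\mathcal N(\eta)|\le Cd\log(m/\eta)$ such that every $q\in\mathcal Q_{3d}(\bar\rho)$ has a $q^\circ\in\mathcal N(\eta)$ with $\|\mathcal T(q/q^\circ)-I\|_{\rm op}\le\eta$.*

### S2.2 Notations and main idea: separating white noise from the factor

For $q\in\mathcal Q_{3d}(1)$, let $\mathcal U(q)$ be the set of $\mathbb R^N$-valued sequences
$$u=E*\xi+V*f+h \tag{S1}$$
with the following properties:

- all entries of $E,V,h$ lie in $\mathcal H_{3d}(q)$, and $E=E\Pi$;
- the columns of all their coefficients span a space of dimension at most $2R_1$;
- the rows of the coefficients of $E$ span a space of dimension at most $2R_2$.

Let $(A,\nu)\in\mathcal A^+$ have denominator $q_A$, and put $\Delta=A-A^*$. Lemma 1(i) gives
$$\Delta=E\Phi+VU',\qquad E=\Delta\Sigma^{1/2}\Pi,\qquad V=\Delta M. \tag{S2}$$
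Since $\Phi*y=\xi+\Sigma^{-1/2}b$, both $\Delta*y$ and $\Delta*y+\nu-b$ belong to $\mathcal U(q_Aq^{*2})$. The corresponding $h$ is $E\Sigma^{-1/2}b$ or $E\Sigma^{-1/2}b+\nu-b$.

Now fix $\rho<1$, $q\in\mathcal Q_{3d}(\rho)$ and $T\ge Cm_\rho$. Here $\rho$ need not equal $\bar\rho$. A row of (S1) is $e*\xi+w$, where $w=v*f+h$ and $h$ is now scalar. The pair $(v,h)$ ranges over a space of dimension
$$n=3d(R_2+1).$$
Write $w=H\xi+\mu$ with $H=\mathcal T(vF)$ and $\mu$ nonrandom. Lemmas 1(ii) and S1 give
$$HH'\succeq\underline\kappa\,\mathcal T(v)\mathcal T(v)',\qquad\|H\|_{\rm F}^2\ge T\underline\kappa\|v\|_{\rm F}^2/2,\qquad\|H\|_{\rm op}^2\le Cm_\rho\overline\kappa\|v\|_{\rm F}^2. \tag{S3}$$
The quadratic form $\mathbb E\|w\|_T^2=\|H\|_{\rm F}^2+\|\mu\|^2$ is positive definite in $(v,h)$. Indeed, if it vanishes then $v=0$, and $h$ is determined by its first $3d$ coefficients.

Choose an orthonormal basis for this form, and let $X$ be the $n\times T$ matrix whose rows are the corresponding sequences $w$. Its columns are predictable. Every $w$ equals $\theta'X$ for some $\theta\in\mathbb R^n$, with $\mathbb E\|w\|_T^2=\|\theta\|^2$. We write $v_\theta$ for the corresponding $v$.

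The following two lemmas are the main ingredients.

**Lemma S3** (Design for a fixed denominator). *Let $x\ge\log2$ and $T\ge Cm_\rho K$. There are a nonrandom $g\ge1$ with $n\log g\lesssim n\ell+x$ and an event $\mathcal G(q)$ of probability at least $1-e^{-x}$ on which:*

*(i) $\|e*\xi\|_T\le4\sqrt T\|e\|_{\rm F}$ for all $e\in\mathcal H_{3d}(q)^{1\times N}$;*

*(ii) $\|X\|_{\rm F}^2\le ng^2$ and $XX'\succeq g^{-2}I$;*

*(iii) for all $\theta$ and all $e\in\mathcal H_{3d}(q)^{1\times N}$ with $e=e\Pi$,*
$$T\|e\|_{\rm F}^2+T\underline\kappa\|v_\theta\|_{\rm F}^2+\|\theta'X\|_T^2\lesssim\|e*\xi+\theta'X\|_T^2.$$

**Lemma S4** (Deviation bound). *Let $Y$ be a $k\times T$ matrix with predictable columns. Fix $\Lambda\succ0$ and a scalar series $\phi$ with $\|\mathcal T(\phi)\|_{\rm op}\le1$. Outside an event of probability $e^{-t}$, if $YY'\succeq\Lambda$, then every $N\times k$ matrix $\Theta$ of rank at most $2R_1$ satisfies*
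$$\langle\xi,\phi*(\Theta Y)\rangle^2\lesssim R_1\{N+k+t+\log\det(\Lambda^{-1}YY')\}\|\Theta Y\|_T^2.$$

### S2.3 Proof of Theorem 1

The sample size condition forces $\bar\rho<1$ and $m=m_{\bar\rho}$. We use Lemma S3 with $\rho=\bar\rho$ and with $x$ replaced by $C_1x$, for a large constant $C_1$. This changes $\ell$ and $K$ only by constant factors.

*Step 1: a fixed denominator.* Fix $q$, a scalar series $\phi$ with $\|\mathcal T(\phi)\|_{\rm op}\le1$, and $t>0$. We claim that on $\mathcal G(q)$, outside an event of probability $2e^{-t}$,
$$\langle\xi,\phi*u\rangle^2\lesssim(D+R_1t)\|u\|_T^2\qquad\text{for all }u\in\mathcal U(q). \tag{S4}$$

An orthonormal basis of $\mathcal H_{3d}(q)$ identifies $E$ isometrically with an $N\times N\times3d$ tensor whose first two ranks are at most $2R_1$ and $2R_2$. The unit-norm tensors with these ranks have a $1/4$-net of size $e^{Cd_R}$, obtained by covering the core and the two loading matrices (Rauhut et al., 2017, Lemma 2).

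The difference between a tensor and its net point has ranks at most $4R_1$ and $4R_2$. Halving its two mode spaces splits it into four orthogonal tensors with ranks at most $2R_1$ and $2R_2$, whose norms sum to at most $1/2$. Hence the supremum of a linear functional over the unit-norm tensors is at most twice its maximum modulus on the net.

On $\mathcal G(q)$ each net point satisfies $\|(\phi E)*\xi\|_T\le4\sqrt T$. By (P5), outside an event of probability $e^{-t}$,
$$\langle\xi,(\phi E)*\xi\rangle^2\lesssim(d_R+t)\,T\|E\|_{\rm F}^2\qquad\text{for all such }E.$$

Next, $V*f+h=\Theta X$ with $\operatorname{rank}\Theta\le2R_1$. On $\mathcal G(q)$ we have $\log\det(g^2XX')\le4n\log g$. Lemma S4 with $\Lambda=g^{-2}I$ gives
$$\langle\xi,\phi*(\Theta X)\rangle^2\lesssim R_1(N+n\ell+x+t)\|\Theta X\|_T^2.$$
Finally, summing Lemma S3(iii) over rows yields
$$T\|E\|_{\rm F}^2+T\underline\kappa\|V\|_{\rm F}^2+\|\Theta X\|_T^2\lesssim\|u\|_T^2. \tag{S5}$$
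These three inequalities prove (S4).

*Step 2: chaining over denominators.* Let $q\in\mathcal Q_{3d}(\bar\rho)$ and $u\in\mathcal U(q)$. For $k\ge0$ choose $q_k\in\mathcal N(2^{-k-2})$ as in Lemma S2, and put $\psi_k=q/q_k$. Scalar filters commute with matrix filters, so $u^0=\psi_0*u$ lies in $\mathcal U(q_0)$. Also $\|u^0\|_T\le\frac54\|u\|_T$, and
$$u=u^0+\sum_{k\ge1}\phi_k*u^0,\qquad\phi_k=\frac{\psi_k-\psi_{k-1}}{\psi_0}=\frac{q_0}{q_k}-\frac{q_0}{q_{k-1}},\qquad\|\mathcal T(\phi_k)\|_{\rm op}\le2^{-k}.$$
Set $\phi_0=1$. Since $x\ge d\log m$, at most $e^{C(k+1)x}$ pairs $(q_0,\phi_k)$ occur at level $k$.

Intersect the events $\mathcal G(q_0)$ over $q_0\in\mathcal N(1/4)$, and apply (S4) to every pair $(q_0,2^k\phi_k)$ with $t=C_1(k+1)x$. For large $C_1$ the total failure probability is at most $e^{-x}$. On the remaining event,
$$|\langle\xi,u\rangle|\lesssim\sum_{k\ge0}2^{-k}\sqrt{(k+1)D}\,\|u\|_T\lesssim\sqrt D\,\|u\|_T.$$
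Each $\mathcal U(q)$ is invariant under $u\mapsto\Sigma^{1/2}u$. Therefore
$$|\langle\varepsilon,u\rangle|\lesssim\sqrt{\bar\lambda D}\,\|u\|_T\qquad\text{for all }q\in\mathcal Q_{3d}(\bar\rho),\ u\in\mathcal U(q). \tag{S6}$$

*Step 3: conclusion.* Let $u$ be $\Delta*y$ or $\Delta*y+\nu-b$. Use Lemma S1, then (S2) with $\|\mathcal T(\Phi)\|_{\rm op}=\underline\kappa^{-1/2}$, and then (S5) for $u^0$. On the same event,
$$\sqrt{T\underline\kappa}\,\|\Delta\|_{\rm F}\lesssim\sqrt{\underline\kappa}\,\|\mathcal T(\psi_0\Delta)\|_{\rm F}\le\sqrt T\|\psi_0E\|_{\rm F}+\sqrt{T\underline\kappa}\,\|\psi_0V\|_{\rm F}\lesssim\|u\|_T. \tag{S7}$$
The definitions of the estimators give
$$\|\check u\|_T^2\le2\langle\varepsilon,\check u\rangle+\bar\lambda N,\qquad\|\widehat u\|_T^2\le2\langle\varepsilon+b,\widehat u\rangle+\bar\lambda N. \tag{S8}$$
The theorem follows from (S6)–(S8) and the Cauchy–Schwarz inequality. ∎

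### S2.4 Proof of Theorem 2

By (S8), it suffices to prove (S6) with $d^2R_1K$ in place of $D$. Let $C_2$ be a large constant, and let $\Xi=(\xi_1,\dots,\xi_T)$.

Suppose first that $T<2C_2d^2K$. With probability at least $1-e^{-x}$ we have $\|\Xi\|_{\rm op}^2\lesssim N+T+x\lesssim d^2K$ (Vershynin, 2018, Theorem 4.4.5). Every $u\in\mathcal U(q)$ has rank at most $2R_1$, so $|\langle\xi,u\rangle|\le\sqrt{2R_1}\|\Xi\|_{\rm op}\|u\|_T$. This settles the case.

Otherwise define $\rho$ by $m_\rho=T/(C_2K)$, so that $d(1-\rho)\le1$. For $q\in\mathcal Q_{3d}(\bar\rho)$ put
$$q_\rho(z)=q(\rho z)\in\mathcal Q_{3d}(\rho),\qquad\gamma=q/q_\rho.$$
The filter $\gamma$ is the notch filter of signal processing. For $|w|\le1$ we have $|1-w|/|1-\rho w|\le2/(1+\rho)\le e^{1-\rho}$. Hence
$$\|\gamma\|_\infty\le\Gamma:=e^{3d(1-\rho)}\le e^3,\qquad T\log\Gamma=6C_2d^2K.$$

Apply Lemma S3 to $q_\rho$ at level $C_1x$, which is allowed when $C_2$ is large. Let $e_i$ run through an orthonormal basis of $\{e\in\mathcal H_{3d}(q_\rho)^{1\times N}:e=e\Pi\}$. Form $Y_0$ by stacking the rows $T^{-1/2}e_i*\xi$ on top of the matrix $X$ for $q_\rho$. It has at most $3dN+n$ rows.

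On $\mathcal G(q_\rho)$, parts (ii) and (iii) of Lemma S3 give $Y_0Y_0'\succeq\Lambda_0:=c\operatorname{diag}(I,g^{-2}I_n)$. Parts (i) and (ii), with Fischer's determinant inequality, give
$$\log\det(\Lambda_0^{-1}Y_0Y_0')\lesssim dN+n+n\log g\lesssim K.$$

Let $Y=\gamma^{-1}*Y_0$. Then $YY'=Y_0SY_0'$ with $S=\{\mathcal T(\gamma)\mathcal T(\gamma)'\}^{-1}$. All eigenvalues of $\Gamma^2S$ are at least one. Their product is $\Gamma^{2T}$, because $\mathcal T(\gamma)$ is triangular with unit diagonal. By interlacing, every compression of $\Gamma^2S$ has determinant at most $\Gamma^{2T}$. Thus, with $\Lambda=\Gamma^{-2}\Lambda_0$,
$$YY'\succeq\Lambda,\qquad\log\det(\Lambda^{-1}YY')\le\log\det(\Lambda_0^{-1}Y_0Y_0')+2T\log\Gamma\lesssim d^2K.$$

If $u\in\mathcal U(q)$, then $\gamma*u\in\mathcal U(q_\rho)$, so $u=\Theta Y$ with $\operatorname{rank}\Theta\le2R_1$. Lemma S4 now gives (S4) on $\mathcal G(q_\rho)$, with $d^2R_1K$ in place of $D$. Step 2 of Section S2.3 used only (S4) and Lemma S2, so it applies unchanged. ∎

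### S2.5 Proof of Corollary 1

Take $x=N+d\log m$ and $\ell=\log(2\kappa)$. The sample size condition of Theorem 1 holds, so (S6) and (S7) hold with probability at least $1-e^{-N}$.

The vector $\widetilde x_t=(y_{t-1}',\dots,y_1')'$ has dimension at most $tN$ and covariance at most $\kappa_2I$. The vector $b_t$ has covariance at most $C\kappa_2\bar\rho^{2t}I_N$. Both are linear in the innovations, and (P1) extends to infinite linear forms by truncation. So, with probability at least $1-e^{-N}$, for all $t$,
$$\|\widetilde x_t\|\lesssim\sqrt{\kappa_2tN},\qquad\|b_t\|\lesssim\bar\rho^t\sqrt{\kappa_2tN}.$$
By (S7) and the assumption on $T$,
$$|\langle b,\widehat u\rangle|\le\|\widehat A-A^*\|_{\rm F}\sum_t\|b_t\|\|\widetilde x_t\|\lesssim\frac{\kappa_2N}{\sqrt{T\kappa_1}}\|\widehat u\|_T\lesssim\sqrt{\kappa_1N}\,\|\widehat u\|_T.$$
Since $\kappa_1\le\bar\lambda$, (S8) gives $\|\widehat u\|_T^2\lesssim\bar\lambda D$. Here $D\lesssim d_R+R_1R_2\log(2\kappa_2/\kappa_1)$ and $R_1R_2\le d_R(R_1\wedge R_2)/N$. The Frobenius bound follows from (S7). ∎

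### S2.6 Proofs of Lemmas S1, S2 and S4

**Proof of Lemma S1.** Put $r=1+1/m_\rho$ and $B(z)=\prod_{i=1}^{3d}(z-\overline{\zeta_i})/(1-\zeta_iz)$. The function $v/B$ is analytic on $|z|\ge1$, including at infinity. Its quadratic mean on $|z|=r$ is therefore at most that on $|z|=1$, which is $\|v\|_{\rm F}$.

On $|z|=r$ we have $|1-\zeta_iz|\ge(1-|\zeta_i|)/2$, and so
$$\Big|\frac{z-\overline{\zeta_i}}{1-\zeta_iz}\Big|^2=1+\frac{(r^2-1)(1-|\zeta_i|^2)}{|1-\zeta_iz|^2}\le1+\frac{12}{d}.$$
Hence $|B|\le C$ there, and $\sum_jr^{2j}\|v_j\|^2\le C\|v\|_{\rm F}^2$.

Cauchy–Schwarz gives $(\sum_j\|v_j\|)^2\le Cm_\rho\|v\|_{\rm F}^2$, which proves the first claim. Since $r^{2j}\ge j/m_\rho$, we also have $\sum_jj\|v_j\|^2\le Cm_\rho\|v\|_{\rm F}^2$. The second claim follows from $\|\mathcal T(v)\|_{\rm F}^2=\sum_j(T-j)_+\|v_j\|^2$. ∎

**Proof of Lemma S2.** Among the tuples $(\zeta_i)\in\mathbb C^{3d}$ that define members of $\mathcal Q_{3d}(\bar\rho)$, take a maximal $\eta/(3m)$-separated set in the maximum norm. It has at most $(9m/\eta)^{6d}$ elements. For the nearest tuple $(\zeta_i^\circ)$,
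$$\frac q{q^\circ}=\prod_i\Big\{1+\frac{(\zeta_i^\circ-\zeta_i)z}{1-\zeta_i^\circ z}\Big\},\qquad\Big\|\mathcal T\Big(\frac z{1-\zeta_i^\circ z}\Big)\Big\|_{\rm op}\le\frac m{2d}.$$
Thus $\|\mathcal T(q/q^\circ)-I\|_{\rm op}\le\{1+\eta/(6d)\}^{3d}-1\le\eta$. ∎

**Proof of Lemma S4.** Put $Z=\phi*Y$ and $W=\Lambda+ZZ'$. If $YY'\succeq\Lambda$, then $W\preceq2YY'$. By (P4) and a $1/2$-net of the unit sphere in $\mathbb R^N$,
$$\|W^{-1/2}Z\Xi'\|_{\rm op}^2\lesssim N+t+k+\log\det(\Lambda^{-1}YY').$$
Moreover,
$$|\langle\xi,\Theta Z\rangle|\le\sqrt{2R_1}\,\|\Theta W^{1/2}\|_{\rm F}\|W^{-1/2}Z\Xi'\|_{\rm op},$$
and $\|\Theta W^{1/2}\|_{\rm F}^2\le2\|\Theta Y\|_T^2$. ∎

### S2.7 Auxiliary lemmas for the proof of Lemma S3

The first lemma is the random rounding device of Livshyts (2021).

**Lemma S5.** *For $0<\eta\le r$ there is a set of at most $(Cr/\eta)^n$ points of $\mathbb R^n$ with the following property. For every $\theta$ with $\|\theta\|\le r$ and every matrix $X$ with $n$ rows, some point $\theta^\circ$ of the set satisfies*
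$$\|\theta-\theta^\circ\|\le\eta,\qquad\|(\theta-\theta^\circ)'X\|\le\eta\|X\|_{\rm F}/\sqrt n.$$

*Proof.* Take the points of $\eta n^{-1/2}\mathbb Z^n$ with norm at most $2r$. A volume comparison bounds their number. Round the coordinates of $\theta$ independently and without bias to adjacent lattice values. The first inequality always holds. Also $\mathbb E\|(\theta-\theta^\circ)'X\|^2\le\eta^2\|X\|_{\rm F}^2/n$, so some outcome satisfies the second. ∎

The next lemma is the source of uniformity over non-explosive models. Its proof uses interpolation in the manner of the Remez inequality.

**Lemma S6.** *Let $H=\mathcal T(P/a)$, where the row polynomial $P$ and the scalar polynomial $a$ have degree at most $n$, and $a$ has no zero in $|z|<1$. For $n\le J\le T/20$,*
$$\sigma_J(H)\ge(CJ/n)^{-2n}\|H\|_{\rm op}.$$

*Proof.* Put $r=e^{-n/T}$, $P_r(z)=P(rz)$, $a_r(z)=a(rz)$ and $G=P_r/a_r$. The matrix $\mathcal T(G)$ is obtained from $H$ by scaling row $t$ by $r^t$ and block column $t$ by $r^{-t}$. Their singular values therefore agree within a factor $e^n$. It suffices to prove $\sigma_J(\mathcal T(G))\ge(CJ/n)^{-2n}\|G\|_\infty$.

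Let $S$ be the nilpotent shift and $S_c$ the cyclic shift on $\mathbb R^T$. Up to the order of columns, $\mathcal T(G)=a_r(S)^{-1}P_r(S)$, where $P_r(S)$ is a row of $T\times T$ blocks. Both $P_r(S)-P_r(S_c)$ and $a_r(S)-a_r(S_c)$ vanish outside their first $n$ rows. So $\mathcal T(G)$ differs from $a_r(S_c)^{-1}P_r(S_c)$ by a matrix of rank at most $2n$.

The singular values of the latter matrix are the values of $\|G(z)\|$ at the $T$th roots of unity. It remains to find $J+2n$ roots at which this value is large.

Choose $z_*$ on the unit circle with $\|G(z_*)\|=\|G\|_\infty$. Take $L=J+3n$ consecutive roots of unity whose arc contains $z_*$. Each lies within $2\pi L/T$ of $z_*$. Up to a constant, $a_r$ is a product of at most $n$ factors $1-\alpha z$ with $1-|\alpha|\ge n/(2T)$. Hence at each of these roots
$$|a_r(z)|\le(1+4\pi L/n)^n|a_r(z_*)|.$$
Any $n+1$ of them, listed in order as $z_0,\dots,z_n$, satisfy $|z_i-z_j|\ge4|i-j|/T$. Lagrange interpolation gives
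$$\|P_r(z_*)\|\le\max_i\|P_r(z_i)\|\sum_{i=0}^n\frac{(\pi L/2)^n}{i!\,(n-i)!}\le(e\pi L/n)^n\max_i\|P_r(z_i)\|.$$
Thus all but at most $n$ of the $L$ roots satisfy $\|G(z)\|\ge(CJ/n)^{-2n}\|G\|_\infty$. ∎

### S2.8 Proof of Lemma S3

We exclude four events, each of probability at most $e^{-x}/4$.

**Proof of (i).** For $\|e\|_{\rm F}=1$, (P1) and Lemma S1 give $\mathbb P(\|e*\xi\|_T>2\sqrt T)\le2\exp(-cT/m_\rho)$. Take a union bound over a $1/2$-net of size $5^{3dN}$.

**Proof of (ii), upper bound.** Let $H_1,\dots,H_n$ be the matrices $H$ for the rows of $X$, and stack them into one matrix. Its Frobenius norm and $\|\mathbb EX\|_{\rm F}$ are at most $\sqrt n$. By (S3), its squared operator norm is at most
$$\sum_i\|H_i\|_{\rm op}^2\le n\min(1,Cm_\rho\kappa/T).$$
Since $m_\rho x\le T$, (P1) shows that with probability at least $1-e^{-x}/4$,
$$\|X\|_{\rm F}^2\le n\tau^2,\qquad\tau^2=C\{1+\min(x,\kappa)\}. \tag{S9}$$
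In each of the cases (a)–(c), $\log\tau\lesssim\ell+x/n$.

**Proof of (ii), lower bound.** For $\eta\le1/8$ let
$$\pi(\eta)=\sup_{\|\theta\|=1}\mathbb P(\|\theta'X\|_T<\eta).$$
Apply Lemma S5 with radius $1$ and accuracy $\eta/(4\tau)$. If (S9) holds and $\sigma_n(X)<\eta/4$, then some point of the net has $\|\theta^\circ\|\ge1/2$ and $\|\theta^{\circ\prime}X\|_T<\eta\|\theta^\circ\|$. It therefore suffices to find $\eta$ with $\log(1/\eta)\lesssim\ell+x/n$ and
$$(C\tau/\eta)^n\pi(\eta)\le e^{-x}/4. \tag{S10}$$
We may then take $g=\max(\tau,4/\eta)$.

Fix a unit vector $\theta$ and write $\theta'X=H\xi+\mu$, so that $\|H\|_{\rm F}^2+\|\mu\|^2=1$. We first note that
$$\mathbb P(\|H\xi+\mu\|<1/8)\le2\exp(-c/\|H\|_{\rm op}^2). \tag{S11}$$
If $\|H\|_{\rm F}\ge1/4$, this is (P2). Otherwise $\|\mu\|>3/4$, the event forces $\|H\xi\|>\|H\|_{\rm F}+1/4$, and (P1) applies.

*Case (a).* If $\|H\|_{\rm op}^2\le m_\rho/T$, use (S11). Otherwise (S3) gives $T\underline\kappa\|v_\theta\|_{\rm F}^2\ge c/\kappa$, and we use (P2) with $G=\sqrt{\underline\kappa}\,\mathcal T(v_\theta)$, together with Lemma S1. So $\pi(\eta)\le2\exp(-cT/m_\rho)$ for $\eta=c\kappa^{-1/2}$. Now (S10) follows from $T\ge Cm_\rho K$.

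*Case (b).* By Lemma 1(iii), Lemma S6 applies to $H$. Let $J=\lceil C_3(n\ell+x)\rceil$ and $\eta=(CJ/n)^{-2n}/8$, with $C\ge1$ from Lemma S6. The sample size condition ensures $J\le T/20$.

If $\|H\|_{\rm op}^2\le1/J$, use (S11). Otherwise $\sqrt J\sigma_J(H)\ge8\eta$, and we use (P2) with $G=\sigma_J(H)I_J$. Either way, $\pi(\eta)\le2e^{-cJ}$.

Since $\ell\asymp n\log(n+x)$ and $J/n\lesssim C_3(n+x)^2$, we have $\log(1/\eta)\lesssim\ell\log C_3$. Hence $n\log(C\tau/\eta)\lesssim(n\ell+x)\log C_3$, and (S10) holds for a large constant $C_3$.

*Case (c).* If $\|H\|_{\rm op}^2\le\eta$, use (S11). Otherwise Lemma S6 gives $\sigma_{4n}(H)\ge e^{-Cn}\sqrt\eta$, and we use (P3) with $J=4n$. Thus
$$\pi(\eta)\le(e^{Cn}\eta^2)^n+2e^{-c/\eta}.$$
Put $s=n+x/n$ and $\eta=e^{-C_3s}$. The left side of (S10) is at most
$$e^{-(C_3-C)ns}+2\exp\{(C_3+C)ns-ce^{C_3s}\}.$$
Since $x\le ns\le s^2$, (S10) holds for a large constant $C_3$.

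**Proof of (iii).** Define a seminorm by $s(e,\theta)^2=T\|e\|_{\rm F}^2+T\underline\kappa\|v_\theta\|_{\rm F}^2$. The coefficient matrix of $\xi$ in $e*\xi+\theta'X$ is $H_0=\mathcal T(e)+H$. Since $e=e\Pi$ and $F\Pi=0$, we have $\mathcal T(e)H'=0$. Therefore
$$H_0H_0'\succeq GG',\qquad G=\big(\mathcal T(e),\ \sqrt{\underline\kappa}\,\mathcal T(v_\theta)\big).$$
By Lemma S1, $\|G\|_{\rm F}^2\ge s(e,\theta)^2/2$ and $\|G\|_{\rm op}^2\le Cm_\rho s(e,\theta)^2/T$. So (P2) gives, for every fixed pair,
$$\mathbb P\{\|e*\xi+\theta'X\|_T<s(e,\theta)/3\}\le2\exp(-cT/m_\rho). \tag{S12}$$

Let $\delta=1/100$. Take a $\delta$-net of $\{e=e\Pi:\sqrt T\|e\|_{\rm F}\le1\}$ in the norm $\sqrt T\|\cdot\|_{\rm F}$. Take also the set of Lemma S5 with radius $5g$ and accuracy $\delta/g$. Their product has at most $\exp(CK)$ elements. With probability at least $1-e^{-x}/4$, the event in (S12) occurs for none of them.

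Suppose this holds, along with (i) and (ii), and suppose that $s(e,\theta)=1$ but $\|e*\xi+\theta'X\|_T\le1/10$. Then $\|\theta'X\|_T\le5$ by (i), so $\|\theta\|\le5g$ by (ii). The approximating pair satisfies $s(e^\circ,\theta^\circ)\ge1-2\delta$ by (S3), while
$$\|e^\circ*\xi+\theta^{\circ\prime}X\|_T\le1/10+5\delta<(1-2\delta)/3.$$
This is a contradiction. By homogeneity, $s(e,\theta)\le10\|e*\xi+\theta'X\|_T$ for all pairs. The bound on $\|\theta'X\|_T$ follows from (i) and the triangle inequality. ∎

## S3 Proofs for Section 4

### S3.1 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Choose two disjoint groups of $\lfloor N/2\rfloor$ coordinates, called predictors and responses. Consider models $A^*=B$ in which only the predictors act, and only on the responses, with $\|B\|_\infty\le1$. Then $(I-B)^{-1}=I+B$. So these models are non-explosive and have $1/4\le\underline\kappa\le\overline\kappa\le4$. The Kullback–Leibler divergence between two of them is at most $T\|B-\widetilde B\|_{\rm F}^2/2$.

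Suppose that $\mathcal A$ contains $L\ge2$ such models with common norm $\delta=(c_1\log L/T)^{1/2}$ and mutual distances at least $\delta$. For small $c_1$, every test between them errs with probability at least $1/4$ under one of them. This is Fano's inequality for large $L$, and Pinsker's inequality applied to two models for bounded $L$ (Tsybakov, 2009, Chapter 2). Testing by the nearest model gives a Frobenius error of at least $\delta/2$ with that probability.

For prediction, use (S7) with $x=3+d\log m$ and case (a). With probability at least $0.95$, all the other models satisfy $\|(B-A^*)*y\|_T\ge c\sqrt T\delta$. Testing by the nearest fitted sequence gives a prediction error of at least $c\delta^2$ with probability at least $1/5$.

It remains to construct two families.

*A family with $\log L\gtrsim d_R$.* Consider three sets of tensor entries:

- $R_1$ responses, $R_2$ predictors and $d$ lags;
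- all responses, with $R_1$ predictor–lag pairs that use at most $R_2$ predictors;
- all predictors, with $R_2$ response–lag pairs that use at most $R_1$ responses.

All lags are at most $d$. Any tensor supported on one of these sets lies in $\mathcal A$, and the largest set has $k\gtrsim d_R$ entries.

Fill it with values $\pm\alpha$, where $\alpha\le T^{-1/2}$. For random signs, $\mathbb E\|B_j\|_{\rm op}\le C\alpha\sqrt N$. So at least half of the sign patterns have $\|B\|_\infty\le Cd\sqrt{N/T}\le1$. Among these there are $L\ge\max(2,e^{k/8}/2)$ patterns at mutual Hamming distance at least $k/4$, by greedy selection and symmetry under a change of sign. Take $\alpha=\delta/\sqrt k$.

*A family with $L\asymp(1-\bar\rho)^{-1}$.* We may assume that $1-\bar\rho$ is small, since otherwise the logarithmic term is $O(d_R)$. Let $B$ have a single nonzero entry, proportional to
$$h_\vartheta(z)=\sum_{j\ge1}\bar\rho^j\cos(j\vartheta)z^j,\qquad\vartheta\in[\pi/4,\pi/2].$$
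For $0<|\beta|\le\pi$ we have $|\sum_j\bar\rho^{2j}\cos(j\beta)|\le C/|\beta|$. Hence $\|h_\vartheta\|_{\rm F}^2\asymp(1-\bar\rho)^{-1}$, and the inner product of $h_\vartheta$ and $h_{\vartheta'}$ is at most $C/|\vartheta-\vartheta'|$.

On a grid whose spacing is a large multiple of $1-\bar\rho$, the normalized inner products are at most $1/2$. Scale each function to norm $\delta$. Lemma S1 gives $\|B\|_\infty^2\le Cm\delta^2\le1$. ∎

**Proof of Corollary 2.** The upper bound is Theorem 2 in case (b). For the lower bound, apply Theorem 3 to submodels with ranks $(1,1)$ and order $2$. Decay bound zero gives $N/T$.

The logarithmic term matters only if $N\le\log T$. In that case use the decay bound $\rho$ given by $(1-\rho)^{-1}=\min\{\sqrt T,(1-\bar\rho)^{-1}\}$, for which the sample size condition of Theorem 3 holds. ∎

### S3.2 Proof of Theorem 4

Let $w(z)=z/(1-z)$ and $W=\mathcal T(w)$, acting on each coordinate of a sequence. The proof rests on a deterministic lemma.

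**Lemma S7.** *Let $k\ge1$ and $T\ge k^2$. Suppose that the sequence $\epsilon_1,\dots,\epsilon_T\in\mathbb R^2$ satisfies*
$$\sum_t\epsilon_t\epsilon_t'\succeq(T/2)I,\qquad\|W\epsilon\|_T\le10T,\qquad\|W'\epsilon\|_T\le10T.$$
*Then the squared norm $Q$ of the projection of $\epsilon$ onto $\mathcal X=\{\sum_{i=1}^kB_iW^i\epsilon:B_i\in\mathbb R^{2\times2}\}$ is at least $ck^2$.*

*Proof.* For a small constant $c_0\le1/3$, put $\eta=c_0k/T$, $\rho=1/(1+\eta)$ and
$$\beta(z)=\frac{\rho(1-\rho z)}{\rho-z}=\frac{1+\rho\eta w}{1-\eta w}.$$
Then $\beta(0)=1$, and $|\beta|=\rho$ on the unit circle.

We shrink $\epsilon$ by repeatedly applying inverse Blaschke–Potapov factors. Start from $r_0(z)=\sum_t\epsilon_tz^t$. Given $r_j$, choose a unit vector $a_j\in\mathbb R^2$ with $a_j'r_j(\rho)=0$; this is where two dimensions are needed. Set
$$r_{j+1}=\{I+(\beta-1)a_ja_j'\}r_j.$$
The pole at $\rho$ cancels, so $r_{j+1}$ is again a polynomial of degree at most $T$ that vanishes at zero. By Parseval's identity,
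$$\|r_j\|_T^2-\|r_{j+1}\|_T^2=(1-\rho^2)\|a_j'r_j\|_T^2. \tag{S13}$$

On $|w|=1/(2\eta)$ each factor has operator norm at most $3$. For $j\le k$, Cauchy's estimates therefore give
$$\epsilon-r_j=\sum_{i\ge1}B_{ji}W^i\epsilon,\qquad\|B_{ji}\|_{\rm op}\le3^k(2\eta)^i.$$
Let $\delta_j$ be the part of this sum with $i>k$, so that $\epsilon-r_j-\delta_j\in\mathcal X$. Summing the coefficients of $w^i$ gives $\|W^i\|_{\rm op}\le\binom{T-1}{i}\le T^i/i!$. With the assumptions on $W\epsilon$ and $W'\epsilon$, we obtain
$$\max\{\|\delta_j\|_T,|\langle\epsilon,\delta_j\rangle|\}\le100\sum_{i>k}\frac{3^k(2c_0k)^i}{(i-2)!}\le100\sum_{i\ge2}i^2(6ec_0)^i=:\iota.$$
Since $\iota=O(c_0^2)$, we can fix $c_0$ so that $\iota\le c_0/100$.

Put $s_j=\|\epsilon-r_j\|_T$. By (S13) and the definition of $Q$, for $j\le k$,
$$0\le\|\epsilon\|_T^2-\|r_j\|_T^2=2\langle\epsilon,\epsilon-r_j\rangle-s_j^2\le2\sqrt Q(s_j+\iota)+2\iota-s_j^2\le3(Q+\iota)-s_j^2/2. \tag{S14}$$

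Suppose that $Q\le c_0k^2/100$. Then $s_j^2\le0.12c_0k^2\le T/25$, so $\|a_j'r_j\|_T\ge\sqrt{T/2}-\sqrt T/5\ge\sqrt T/2$. Since $1-\rho^2\ge\eta/2$, summing (S13) gives
$$\|\epsilon\|_T^2-\|r_k\|_T^2\ge k\eta T/8=c_0k^2/8.$$
But (S14) bounds the same quantity by $0.06c_0k^2$, a contradiction. ∎

**Proof of (i).** Put $L=\lfloor R/2\rfloor$ and $k=dL$. Arrange the first $2L$ coordinates in pairs $y^{(1)},\dots,y^{(L)}$, with
$$(1-z)^d*y^{(1)}=\varepsilon^{(1)},\qquad(1-z)^d*y^{(i)}=\alpha z^d*y^{(i-1)}+\varepsilon^{(i)}\quad(i\ge2).$$
Any remaining coordinate is white noise. The model is non-explosive, since $\det(I-A^*)=(1-z)^{2k}$.

As $\alpha\to\infty$, for each realization of the noise,
$$\alpha^{1-i}y^{(i)}\to\{w^{d(i-1)}(1-z)^{-d}\}*\varepsilon^{(1)}.$$
For $1\le j\le d$, applying the lag polynomial $z^j(1-z)^{d-j}$ to this limit gives $W^{d(i-1)+j}\varepsilon^{(1)}$. So, with $\epsilon=\varepsilon^{(1)}$, each element of $\mathcal X$ is a limit of feasible changes to the fitted values of the first two equations. Consequently
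$$\liminf_{\alpha\to\infty}\{\mathbb L(A^*,0)-\mathbb L(\widehat A,0)\}\ge Q.$$

We have $\mathbb E\|W\epsilon\|_T^2=\mathbb E\|W'\epsilon\|_T^2\le T^2$. By Markov's inequality and the law of large numbers, the assumptions of Lemma S7 hold with probability at least $0.97$ once $T\ge C$. Fatou's lemma gives a finite $\alpha$ for which
$$\mathbb P\{\mathbb L(A^*,0)-\mathbb L(\widehat A,0)\ge cR^2d^2\}\ge0.9. \tag{S15}$$
When $N=R$ the rank constraints are vacuous, and this difference of losses equals $\|\widehat u\|_T^2$. ∎

**Proof of (ii).** The lagged design has full rank almost surely and $\mathcal A$ is closed, so a minimizer exists. Take $x=3+d\log(2d)$ and case (c). Then $D\asymp N+d^2$, and Theorem 1 gives the upper bound.

For the lower bound, suppose first that $d^2\ge N$. Pad the preceding model with white noise coordinates. The fits used above involve only the leading $R\times R$ block, so they satisfy the rank constraints, and (S15) still holds.

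If $d^2<N$, take $A^*=0$. Regressing coordinates $2,\dots,N$ on the first lag of coordinate $1$ is a fit of ranks $(1,1)$. It reduces the loss by a $\chi^2_{N-1}$ variable.

In both cases, with probability at least $0.9-e^{-3}>1/2$, (S6) gives
$$c(N+d^2)\le\mathbb L(A^*,0)-\mathbb L(\widehat A,0)\le2\langle\varepsilon,\widehat u\rangle\le C\sqrt{N+d^2}\,\|\widehat u\|_T.$$
Hence $\|\widehat u\|_T^2\gtrsim N+d^2$ with that probability. ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Basu, S., Li, X. and Michailidis, G. (2019). Low rank and structured modeling of high-dimensional vector autoregressions. *IEEE Transactions on Signal Processing* 67.

Huang, F., Li, K. and Zheng, Y. (2024). SARMA: Scalable low-rank high-dimensional autoregressive moving averages via tensor decomposition. arXiv:2405.00626.

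Huang, F., Lu, K. and Li, G. (2023). Supervised factor modeling for high-dimensional linear time series. arXiv:2312.00346.

Lin, Y., Li, W. and Zhu, Q. (2026). Quasi-maximum likelihood estimation for scalable ARMA models. arXiv:2402.12825.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *Journal d'Analyse Mathématique* 145.

Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination. Working paper, University of Oxford.

Paulin, D. and Elvira, V. (2026). Scalable estimation of VARMA models. arXiv:2608.06340.

Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory* 29, 808–837.

Rauhut, H., Schneider, R. and Stojanac, Ž. (2017). Low rank tensor recovery via iterative hard thresholding. *Linear Algebra and its Applications* 523.

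Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* 2015.

Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *International Conference on Machine Learning*.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Conference on Learning Theory*.

Stamouli, C., Ziemann, I. and Pappas, G. J. (2024). Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Veres, S. (1987). Asymptotic distributions of likelihood ratios for overparametrized ARMA processes. *Journal of Time Series Analysis* 8.

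Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, D., Zheng, Y., Lian, H. and Li, G. (2022a). High-dimensional vector autoregressive time series modeling via tensor decomposition. *Journal of the American Statistical Association* 117.

Wang, D., Zhang, X., Li, G. and Tsay, R. S. (2022b). High-dimensional vector autoregression with common response and predictor factors. arXiv:2203.15170.

Zheng, Y. (2025). An interpretable and efficient infinite-order vector autoregressive model for high-dimensional time series. *Journal of the American Statistical Association*; arXiv:2209.01172.
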